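# How Far Is a Fractional Degree-two Polytope from Being Integral?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ando proved that the fractional degree-two polytope of a bidirected graph is integral if and only if the graph is balanced. We prove a quantitative form of this theorem that is sharp up to a constant factor. Suppose that the polytope has an integral point. Let $d$ be its $\ell_1$ Hausdorff distance from its integer hull, $\tau$ the least number of vertices whose deletion balances the graph, and $\nu$ the largest number of vertex-disjoint unbalanced circles. We show that $\tau=O(d\sqrt{\log(\nu+2)})$. Conversely, $d\le\tau/2$ if the graph is closed under implied degree-two inequalities, and taking this closure does not change the polytope. Analogous bounds hold for every monotone norm, and Kneser graphs show that the factor $\sqrt{\log\nu}$ is necessary. The method also gives a randomized $O(\sqrt{\log(\nu+2)})$-approximation for minimum-weight odd cycle transversal.

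## 1. Introduction

A *bidirected graph* $G=(V,A;\partial)$, in the sense of Edmonds and Johnson [8], assigns to each arc $a\in A$ a boundary $\partial a\in\mathbf Z^V$ of the form $u+v$, $-u-v$ or $u-v$, where $u,v\in V$ are the ends of $a$. We call arcs of the first two forms *odd*, and only these may be selfloops. The three forms encode the *degree-two inequalities* $x(u)+x(v)\le1$, $-x(u)-x(v)\le-1$ and $x(u)-x(v)\le0$ of Johnson and Padberg [14]. The solutions in $[0,1]^V$ of the resulting system form the *fractional degree-two polytope* $\mathrm{FD2P}(G)$. We write $\mathrm{D2P}(G)$ for the convex hull of the 0-1 solutions. An undirected graph is regarded as a bidirected graph with all boundaries of the form $u+v$, and $\mathrm{D2P}(G)$ is then its stable set polytope.

A *circle* is a simple cycle of the underlying undirected multigraph. It is *unbalanced* if it has an odd number of odd arcs, and $G$ is *balanced* if it has no such circle. Ando [3, Theorem 3.3] showed that $\mathrm{FD2P}(G)=\mathrm{D2P}(G)$ exactly when $G$ is balanced. We ask how the distance between the two polytopes compares with the distance of $G$ from balance.

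Call $X\subseteq V$ a *balancing set* if $G-X$ is balanced, and let $\nu(G)$ be the largest number of vertex-disjoint unbalanced circles. A norm on $\mathbf R^V$ is *monotone* if $|x|\le|y|$ coordinatewise implies $\|x\|\le\|y\|$. For such a norm, and for $G$ with $\mathrm{D2P}(G)\neq\emptyset$, put

$$d(G)=\max_{x\in \mathrm{FD2P}(G)}\ \min_{x'\in \mathrm{D2P}(G)}\|x-x'\|,\tag{1.1}$$

$$\tau(G)=\min\{\|\pi\| \mid \pi\in\mathrm{conv}\{\chi_X\mid X\text{ is a balancing set}\}\}.\tag{1.2}$$

We write $d_1$ and $\tau_1$ when the norm is $\ell_1$. Thus $\tau_1(G)$ is the least size of a balancing set. By duality, $d_1(G)$ is the largest additive integrality gap of $\mathrm{FD2P}(G)$ over all weight functions $w:V\to[-1,1]$.

Our main result (Theorem 3.4) is that, with an absolute constant $c$,

$$\frac{\tau(G)}{c\sqrt{\ln(\nu(G)+2)}}\ \le\ d(G)\ \le\ \frac{\tau(G)}{2}.\tag{1.3}$$

The left inequality holds whenever $\mathrm{D2P}(G)\ne\emptyset$. The right one also requires $G$ to be *closed*, that is, to contain every degree-two inequality valid for $\mathrm{FD2P}(G)$. Any system can be closed without changing the polytope, and loopless undirected graphs are already closed. Neither side of (1.3) can be improved by more than a constant factor.

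The loss in (1.3) depends on neither $|V|$ nor $\tau(G)$. If the subdeterminants of the constraint matrix are at most $\Delta$ in absolute value, as in the programs studied in [10], then $2^{\nu(G)}\le\Delta$ and the loss is $O(\sqrt{\ln(2+\log_2\Delta)})$. By contrast, $\tau_1$ is unbounded even among graphs with $\nu=1$ (see [18]).

The closest earlier results are the following. For undirected graphs, Reed [18] proved that $\tau_1$ is bounded by a function of the largest additive gap for 0-1 weights. His hypothesis is weaker than a bound on $d_1$, and he gives no estimate of the present order. The region growing method of Garg, Vazirani and Yannakakis [12] yields the left inequality with a logarithmic loss. The method of Arora, Rao and Vazirani [4], as developed for 2CNF deletion by Agarwal, Charikar, Makarychev and Makarychev [2] and for vertex separators by Feige, Hajiaghayi and Lee [9], leads to a loss of order $\sqrt{\log|V|}$. Chang, Naor and Ren [6] refined the theorem of [4] in terms of the local growth of a metric. To our knowledge, no bound of order $\sqrt{\log\nu}$ was known, even for undirected graphs.

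In Section 2 we show that the distance (1.1) is attained at the center of the cube, and we prove the right inequality of (1.3). In Section 3 we prove the left inequality and its sharpness. Section 4 gives applications to set systems, fractional colorings and the computation of balancing sets.

## 2. Fractional Degree-two Polytopes and Their Integer Hulls

A *literal* is an element $v$ or $-v$ with $v\in V$. For $x\in\mathbf R^V$ we put $x(-v)=-x(v)$. Every arc has boundary $p+q$ for two literals with $p\ne-q$, and then $\langle\partial a,x\rangle=x(p)+x(q)$. The map $x\mapsto 2x-\mathbf 1$ takes $\mathrm{FD2P}(G)$ onto the *ideal polytope*

$$\mathrm{IP}(G)=\{x\in[-1,1]^V\mid\langle\partial a,x\rangle\le0\ \ (a\in A)\}.\tag{2.1}$$

The integral points of $\mathrm{IP}(G)$ are called *ideals*, and $\mathrm{IP}(G)$ is their convex hull [3, Theorem 2.3]. An ideal is *spanning* if it has no zero coordinate. The convex hull $\mathrm{SP}(G)$ of the spanning ideals is the image of $\mathrm{D2P}(G)$.

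**Lemma 2.1** (Harary [13]): *A bidirected graph is balanced if and only if some $\sigma\in\{\pm1\}^V$ satisfies $\langle\partial a,\sigma\rangle=0$ for all $a\in A$.* □

For an ideal $e$ and a spanning ideal $s$, let $e\circ s$ agree with $e$ where $e$ is nonzero and with $s$ elsewhere. The next observation underlies the persistency theorem of Nemhauser and Trotter [17].

**Lemma 2.2:** *The vector $e\circ s$ is a spanning ideal.*

(Proof) Let $\partial a=p+q$. If $e(p)=e(q)=0$, the inequality for $a$ is inherited from $s$. Otherwise $e(p)+e(q)\le0$ forces one of the two values to be $-1$, and $e\circ s$ keeps this value. □

**Proposition 2.3:** *If $G$ has a spanning ideal, then for every monotone norm*

$$2d(G)=\min\{\|y\|\mid y\in\mathrm{SP}(G)\}.\tag{2.2}$$

(Proof) The left-hand side is the largest distance from a point of $\mathrm{IP}(G)$ to $\mathrm{SP}(G)$. Since $0\in\mathrm{IP}(G)$, it is at least the right-hand side.

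Conversely, let $x=\sum_i\alpha_ie_i\in\mathrm{IP}(G)$ and $y=\sum_j\beta_js_j\in\mathrm{SP}(G)$ be convex combinations of ideals and of spanning ideals, respectively. By Lemma 2.2, the point $y'=\sum_{i,j}\alpha_i\beta_j(e_i\circ s_j)$ lies in $\mathrm{SP}(G)$. For each $v$ we have

$$y'(v)-x(v)=y(v)\sum_{i:\,e_i(v)=0}\alpha_i .$$

Hence $\|y'-x\|\le\|y\|$. □

In terms of literals, $G$ is closed if $p+q$ is the boundary of an arc whenever $p\ne-q$ and $x(p)+x(q)\le0$ holds on $\mathrm{IP}(G)$ (cf. [14]). Adding all the missing arcs gives the *closure* of $G$. It is closed and has the same polytopes as $G$.

A loopless undirected graph is closed. Indeed, the ideal $-\chi_{\{v\}}$ violates every candidate inequality containing the literal $-v$. If $u$ and $v$ are equal or nonadjacent, the ideal $2\chi_{\{u,v\}}-\mathbf 1$ violates $x(u)+x(v)\le0$.

**Lemma 2.4:** *Suppose that $G$ is closed and has a spanning ideal. For every balancing set $X$ there are spanning ideals $s,s'$ with $s(v)=-s'(v)$ for all $v\notin X$.*

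(Proof) Let $\sigma$ be given by Lemma 2.1 for $G-X$. It suffices to extend $\sigma$ to a spanning ideal, since the same argument applies to $-\sigma$.

Let $T$ be the set of literals $p$ on $V\setminus X$ with $\sigma(p)=1$. Let $U\supseteq T$ consist of the literals $q$ for which some $p\in T$ satisfies $x(p)\le x(q)$ on all of $\mathrm{IP}(G)$. If $q,-q\in U$, there are $p,p'\in T$ with $x(p)+x(p')\le0$ on $\mathrm{IP}(G)$. As $p\ne-p'$, closedness gives an arc of $G-X$ with boundary $p+p'$. This contradicts $\sigma(p)+\sigma(p')=2$.

We may therefore define $e\in\{0,\pm1\}^V$ by requiring that $e(q)=1$ exactly for $q\in U$. If $\partial a=q+q'$ and $q\in U$, then $x(q)\le x(-q')$ on $\mathrm{IP}(G)$, and so $-q'\in U$. Thus $e$ is an ideal extending $\sigma$, and Lemma 2.2 completes the proof. □

**Theorem 2.5:** *If $G$ is closed and has a spanning ideal, then $d(G)\le\tau(G)/2$ for every monotone norm.*

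(Proof) For a balancing set $X$, Lemma 2.4 gives a point $y_X=(s+s')/2\in\mathrm{SP}(G)$ with $|y_X|\le\chi_X$. Let $\pi=\sum_X\alpha_X\chi_X$ attain (1.2). Then $y=\sum_X\alpha_Xy_X$ lies in $\mathrm{SP}(G)$ and satisfies $|y|\le\pi$. Now apply (2.2). □

Disjoint unions of triangles give equality for the $\ell_1$ norm. Closedness cannot be omitted: the system $2x_1\le1$, $x_i-x_1\le0$ $(i=2,\cdots,n)$ has $\tau_1=1$ and $d_1=n/2$.

## 3. A Quantitative Characterization of Integrality

We shall construct balancing sets from the following data. A *representation* of $G$ consists of unit vectors $f_v$ in a Euclidean space and numbers $\lambda_v\ge0$ $(v\in V)$ such that, with $f_{-v}=-f_v$,

$$|\langle f_z,f_p+f_q\rangle|\le\lambda_u+\lambda_v\qquad(z\in V)\tag{3.1}$$

for every arc with boundary $p+q$ and ends $u,v$. We give this arc the length $\mathrm{len}(a)=\lambda_u+\lambda_v$. Let $\mathrm{dist}$ denote the resulting shortest path distance in $G$, with directions ignored. The distance to an empty or unreachable set is $\infty$.

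By (3.1), the quantity $|\langle f_z,f_v\rangle|$ changes by at most $\mathrm{len}(a)$ when $v$ moves along $a$. Hence

$$|\langle f_z,f_v\rangle|\ge1-\mathrm{dist}(z,v).\tag{3.2}$$

For the next two lemmas, fix a representation of an unbalanced graph $G$. Put $G_1=G$. As long as $G_i$ is unbalanced, let $C_i$ be a shortest unbalanced circle of $G_i$ and put $G_{i+1}=G_i-V(C_i)$. This gives circles $C_1,\cdots,C_k$ with $1\le k\le\nu(G)$. The set $Z$ of their vertices is balancing.

The set $Z$ may be very large, so we first cover its neighborhood by sets with small overlap. Clustering around successively deleted shortest paths is a known technique for minor-free graphs [1], [5]. Distances to the complements of the clusters are used in a similar way in [7].

**Lemma 3.1:** *There are a set $N\subseteq Z$ and functions $h_z:V\to[0,1]$ $(z\in N)$ with the following properties.*

(i) *$|h_z(u)-h_z(v)|\le8\,\mathrm{len}(a)$ for every arc $a$ with ends $u,v$.*

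(ii) *For every $v\in V$, at most $11k$ elements $z\in N$ have $h_z(v)>0$.*

(iii) *If $\mathrm{dist}(v,Z)\le1/8$, then some $z\in N$ has $h_z(v)=1$ and $|\langle f_z,f_v\rangle|\ge3/4$.*

(Proof) Put $\delta=1/8$, and let $\mathrm{dist}_i$ be the distance in $G_i$.

We first show that between vertices of $C_i$, the distance $\mathrm{dist}_i$ equals the distance along $C_i$. Suppose that a path $P$ of $G_i$ is shorter than both paths of $C_i$ joining its ends. Together with one of these two paths, $P$ forms a closed walk with an odd number of odd arcs. This walk is shorter than $C_i$ and contains an unbalanced circle, a contradiction.

Choose a maximal set $N_i\subseteq V(C_i)$ whose elements are pairwise at $\mathrm{dist}_i$-distance more than $\delta$. Let $N=\bigcup_iN_i$. For $z\in N_i$ define

$$K_z=\{v\in V(G_i)\mid\mathrm{dist}_i(v,z)\le3\delta\},\qquad h_z(v)=\min\{1,\ \mathrm{dist}(v,V\setminus K_z)/\delta\}.\tag{3.3}$$

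Property (i) is immediate.

If $h_z(v)>0$, then $v\in K_z$. Fix $i$ and one $z_0\in N_i$ with $v\in K_{z_0}$. Every other $z\in N_i$ with $v\in K_z$ is within distance $6\delta$ of $z_0$ along $C_i$. At most five such elements lie in each of the two directions from $z_0$. Summing over $i$ gives (ii).

For (iii), let $B=\{u\mid\mathrm{dist}(u,v)\le\delta\}$, and let $i$ be the least index such that $B$ meets $C_i$. Then $B\subseteq V(G_i)$. Shortest paths from $v$ to vertices of $B$ stay in $B$, so $\mathrm{dist}_i(u,v)\le\delta$ for all $u\in B$. By the maximality of $N_i$, some $z\in N_i$ has $\mathrm{dist}_i(v,z)\le2\delta$. It follows that $B\subseteq K_z$, and hence $h_z(v)=1$. Finally, (3.2) gives $|\langle f_z,f_v\rangle|\ge1-2\delta=3/4$. □

The next lemma plays the role of the structure theorem of [4]. Maxima of Gaussian projections also occur in the proofs of that theorem in [4] and [16]. Here a convexity argument replaces their chaining argument, and at each vertex it involves only the $11k$ vectors singled out by Lemma 3.1(ii).

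**Lemma 3.2:** *Let $L=\sqrt{\ln(k+2)}$ and $\beta=1/(880L)$. There is a random vector $\xi\in\mathbf R^V$ which always satisfies*

$$|\langle\partial a,\xi\rangle|\le\mathrm{len}(a)\qquad(a\in A),\tag{3.4}$$

*and for which $\Pr[\,|\xi(v)|\ge\beta\,]\ge1/4$ for every $v\in V$.*

(Proof) We construct two vectors satisfying (3.4). The first serves the vertices far from $Z$, and the second serves those near $Z$.

Take $\sigma$ from Lemma 2.1 for $G-Z$. Define $\psi=0$ on $Z$ and

$$\psi(v)=\sigma(v)\min\{\mathrm{dist}(v,Z),1/8\}\qquad(v\notin Z).$$

For an arc $a$ with ends $u,v$ we have $|\langle\partial a,\psi\rangle|=\big||\psi(u)|-|\psi(v)|\big|$, whether or not an end lies in $Z$. Hence $\psi$ satisfies (3.4). If $\mathrm{dist}(v,Z)>1/8$, then $|\psi(v)|=1/8\ge\beta$.

Next, let $\Gamma$ be a standard Gaussian vector divided by $12L$. For $z\in N$, let $\zeta_z$ be the point of $[-1/4,1/4]$ nearest to $\langle f_z,\Gamma\rangle$. For a literal $p\in\{u,-u\}$ define

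$$F_\pm(p)=\max\Big\{0,\ \max_{z\in N}\Big(|\langle f_z,f_p\rangle\pm\zeta_z|-\tfrac54(1-h_z(u))\Big)\Big\},\qquad \varphi(p)=\frac{F_+(p)-F_-(p)}{22}.\tag{3.5}$$

Since $F_\pm(-p)=F_\mp(p)$, we have $\varphi(-p)=-\varphi(p)$, so $\varphi$ is a vector of $\mathbf R^V$. If $\partial a=p+q$, then (3.1) and Lemma 3.1(i) give

$$|F_\pm(p)-F_\pm(-q)|\le\mathrm{len}(a)+\tfrac54\cdot8\,\mathrm{len}(a)=11\,\mathrm{len}(a).$$

Thus $|\varphi(p)+\varphi(q)|=|\varphi(p)-\varphi(-q)|\le\mathrm{len}(a)$, and $\varphi$ satisfies (3.4).

Fix $v$ with $\mathrm{dist}(v,Z)\le1/8$. We claim that

$$\Pr[\,|\varphi(v)|\ge\beta\,]\ge1/2.\tag{3.6}$$

Let $N_v=\{z\in N\mid h_z(v)>0\}$. In the definition of $F_\pm(v)$ the terms with $z\notin N_v$ are nonpositive, so they may be dropped. Let $E$ be the event that $|\langle f_z,\Gamma\rangle|\le1/4$ for all $z\in N_v$. By Lemma 3.1(ii) and the Gaussian tail bound,

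$$1-\Pr[E]\le11k\cdot2e^{-9L^2/2}=22k(k+2)^{-9/2}\le1/4.\tag{3.7}$$

Consider the even convex function

$$\Phi(f)=\max\Big\{0,\ \max_{z\in N_v}\Big(|\langle f_z,f\rangle|-\tfrac54(1-h_z(v))\Big)\Big\}.$$

On $E$ we have $F_\pm(v)=\Phi(\Gamma\pm f_v)$ and $\Phi(\Gamma)\le1/4$. Also, the element $z$ of Lemma 3.1(iii) shows that

$$\Phi(\Gamma+f_v)+\Phi(\Gamma-f_v)\ge|\langle f_z,\Gamma+f_v\rangle|+|\langle f_z,\Gamma-f_v\rangle|\ge2|\langle f_z,f_v\rangle|\ge3/2.\tag{3.8}$$

Write $\Gamma=\Gamma'+tf_v$ with $\Gamma'$ orthogonal to $f_v$. The variable $t$ is independent of $\Gamma'$, and its density is at most $12L/\sqrt{2\pi}<5L$. Fix $\Gamma'$. The values of $t$ for which $E$ holds form an interval $I$, possibly empty. Put

$$H(t)=\Phi(\Gamma'+tf_v),\qquad D(t)=H(t+1)-H(t-1).$$

Then $22\varphi(v)=D(t)$ for $t\in I$. The function $H$ is convex and piecewise linear. Therefore, for $t\in I$, the right derivatives satisfy

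$$D'(t)=H'(t+1)-H'(t-1)\ge H(t+1)+H(t-1)-2H(t)\ge\tfrac32-\tfrac12=1,$$

where we used (3.8). Consequently the set of $t\in I$ with $|D(t)|<22\beta$ has length at most $44\beta$. Its probability is at most $44\beta\cdot5L=1/4$. Averaging over $\Gamma'$ and using (3.7), we obtain (3.6).

The lemma follows by choosing $\xi=\psi$ or $\xi=\varphi$ with an independent fair coin. □

We now cut repeatedly at random thresholds, as is usual in metric rounding.

**Theorem 3.3:** *For every representation of a bidirected graph $G$ there is a random balancing set $X$ such that*

$$\Pr[v\in X]\le7040\sqrt{\ln(\nu(G)+2)}\ \lambda_v\qquad(v\in V).\tag{3.9}$$

(Proof) If $G$ is balanced, take $X=\emptyset$. Otherwise let $\xi_1,\xi_2,\cdots$ be copies of the vector of Lemma 3.2, and let $\theta_1,\theta_2,\cdots$ be uniform in $[0,\beta]$, all independent.

Call $v$ *active* in round $j$ if $|\xi_j(v)|\ge\theta_j-\lambda_v$. This happens with probability at least $1/4$, so almost surely there is a first round $j(v)$ in which $v$ is active. Define

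$$X=\{v\mid |\xi_{j(v)}(v)|\le\theta_{j(v)}+\lambda_v\}.$$

In a given round, the probability that $\big||\xi_j(v)|-\theta_j\big|\le\lambda_v$ is at most $2\lambda_v/\beta$. Hence

$$\Pr[v\in X]\le\sum_{j\ge1}(3/4)^{j-1}\,\frac{2\lambda_v}{\beta}=7040L\lambda_v ,$$

which gives (3.9) because $k\le\nu(G)$.

For $v\notin X$, let $\sigma(v)$ be the sign of the nonzero number $\xi_{j(v)}(v)$. Consider an arc of $G-X$ with boundary $p+q$ and ends $u,v$, where $j=j(u)\le j(v)$. We have $|\xi_j(u)|>\theta_j+\lambda_u$, so (3.4) gives $|\xi_j(v)|>\theta_j-\lambda_v$. Thus $j(v)=j$, and since $v\notin X$ we even have $|\xi_j(v)|>\theta_j+\lambda_v$. It follows that

$$|\xi_j(p)|+|\xi_j(q)|>\lambda_u+\lambda_v\ge|\xi_j(p)+\xi_j(q)|.$$

Hence $\sigma(p)+\sigma(q)=0$, and $G-X$ is balanced by Lemma 2.1. □

From now on let $c=14080$. We have not tried to optimize this constant.

**Theorem 3.4:** *Let $G$ be a bidirected graph with $\mathrm{D2P}(G)\ne\emptyset$.*

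(i) *For every $x\in\mathrm{D2P}(G)$ there is a random balancing set $X$ with*

$$\Pr[v\in X]\le c\sqrt{\ln(\nu(G)+2)}\ \big|x(v)-\tfrac12\big|\qquad(v\in V).$$

(ii) *For every monotone norm we have $\tau(G)\le c\sqrt{\ln(\nu(G)+2)}\ d(G)$. If $G$ is closed, we also have $d(G)\le\tau(G)/2$.*

(Proof) Write $y=2x-\mathbf 1$ as a convex combination $\sum_j\alpha_js_j$ of spanning ideals. Put $f_v=(\sqrt{\alpha_j}\,s_j(v))_j$ and $\lambda_v=|y(v)|$. Each $f_v$ is a unit vector. For an arc with boundary $p+q$ and ends $u,v$, every $s_j(p)+s_j(q)$ is nonpositive. Therefore, for all $z\in V$,

$$|\langle f_z,f_p+f_q\rangle|\le-\sum_j\alpha_j(s_j(p)+s_j(q))=-y(p)-y(q)\le\lambda_u+\lambda_v.$$

So we have a representation, and (i) follows from Theorem 3.3.

For (ii), choose $y$ attaining (2.2), so that $\|x-\frac12\mathbf 1\|=d(G)$. The vector $(\Pr[v\in X])_{v\in V}$ from (i) is feasible in (1.2), and monotonicity of the norm gives the first inequality. The second is Theorem 2.5. □

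Ando's theorem is the case of distance zero. If $\mathrm{FD2P}(G)$ is integral, then (ii) gives $\tau(G)=0$. If $G$ is balanced, then $0=(\sigma-\sigma)/2\in\mathrm{SP}(G)$ by Lemma 2.1, and so $d(G)=0$ by (2.2).

**Corollary 3.5:** *If $\mathrm{D2P}(G)\neq\emptyset$, then $\tau_1(G)\le c\,d_1(G)\sqrt{\ln(2d_1(G)+2)}$.*

(Proof) Take $y\in\mathrm{SP}(G)$ with $\|y\|_1=2d_1(G)$, and let $C$ be an unbalanced circle. By Lemma 2.1, every spanning ideal $s$ has $\langle\partial a,s\rangle=-2$ for some arc $a$ of $C$. Hence

$$2\le-\sum_{a\in C}\langle\partial a,y\rangle\le2\sum_{v\in V(C)}|y(v)|.$$

It follows that $\nu(G)\le2d_1(G)$, and Theorem 3.4 applies. □

To show that these bounds are sharp, we use Kneser graphs in the range identified as critical by Frankl and Füredi [11]. We need Kleitman's theorem [15] that the union of two intersecting families of subsets of an $m$-set has at most $\frac34 2^m$ members.

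**Theorem 3.6:** *For every sufficiently large $k$ there is a loopless undirected graph $G$ with $\nu(G)\le k$ such that, for every $\ell_\alpha$ norm with $1\le\alpha\le\infty$,*

$$\tau(G)\ge\tfrac17\sqrt{\ln k}\ d(G)>0.$$

*Moreover, there are such graphs with $d_1$ arbitrarily large and $\tau_1\ge\frac17d_1\sqrt{\ln d_1}$.*

(Proof) For an even integer $j\ge4$, put $m=j^2$ and $r=m/2-j$. Let $H_j$ be the graph whose vertices are the $r$-subsets of $\{1,\cdots,m\}$, two of them being adjacent when they are disjoint. Let $n\le2^{j^2}$ be its number of vertices.

The $r$-sets containing a fixed element form a stable set. The average of these $m$ stable sets is $(\frac12-\frac1j)\mathbf 1$, so (2.2) gives

$$d(H_j)\le\|\mathbf 1\|/j.\tag{3.10}$$

Let $X$ be a balancing set with $|X|=\eta n$. The remaining vertices form two intersecting families, and their upward closures are again intersecting. For each $i\ge r$, a uniformly random $r$-subset of a uniformly random $i$-set is uniformly distributed. Hence the two upward closures together contain at least a fraction $1-\eta$ of the $i$-sets. By Hoeffding's inequality, the sets of size less than $r$ form a fraction at most $e^{-2}$ of all subsets. Kleitman's theorem now gives $(1-\eta)(1-e^{-2})\le3/4$, and so $\eta>1/8$.

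Thus every vector feasible in (1.2) has average coordinate at least $1/8$. For every $\ell_\alpha$ norm, the power mean inequality and (3.10) yield

$$\tau(H_j)\ge\|\mathbf 1\|/8\ge j\,d(H_j)/8.\tag{3.11}$$

Also $d(H_j)>0$, since $H_j$ is unbalanced.

Given $k$, take the largest even $j$ with $2^{j^2}\le k$. Then $\nu(H_j)\le n\le k$, and $j/8\ge(\sqrt{\log_2k}-2)/8\ge\frac17\sqrt{\ln k}$ for large $k$. This proves the first assertion.

Since $\tau_1(H_j)\ge n/8$, Corollary 3.5 shows that $d_1(H_j)\to\infty$. As $d_1(H_j)\le2^{j^2}$, the second assertion follows from (3.11). □

## 4. Applications

We first consider set systems described by degree-two inequalities, as in [3, Section 4]. If every element has frequency close to one half in such a system, then two of its members are nearly complementary.

**Corollary 4.1:** *Let $\mathcal F\subseteq2^V$ be the nonempty family of 0-1 solutions of a system of degree-two inequalities. Let $F$ be a random member of $\mathcal F$, with any distribution, and put $t=\sum_{v\in V}|\Pr[v\in F]-\frac12|$. Then there are $F_1,F_2\in\mathcal F$ whose symmetric difference contains all but at most $c\,t\sqrt{\ln(2t+2)}$ elements of $V$.*

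(Proof) We may assume that the associated bidirected graph $G$ is closed. By (2.2) we have $d_1(G)\le t$. Apply Corollary 3.5 and then Lemma 2.4. □

This fails for general set systems. The uniform distribution on the binary simplex code of length $2^m-1$ has $t=0$, but distinct codewords differ in only $2^{m-1}$ positions.

We next consider graphs that are nearly bipartite in the fractional sense.

**Corollary 4.2:** *Let $G$ be a loopless undirected graph with fractional chromatic number at most $2+\varepsilon$, where $\varepsilon\ge0$. Then $G$ has a random induced bipartite subgraph which omits each vertex with probability at most $\frac c4\varepsilon\sqrt{\ln(\nu(G)+2)}$.*

(Proof) The vector $\mathbf 1/(2+\varepsilon)$ lies in the stable set polytope, and its coordinates are within $\varepsilon/4$ of $1/2$. Apply Theorem 3.4(i). □

In particular, if $\varepsilon=o(1/\sqrt{\log n})$, then such a graph on $n$ vertices becomes bipartite after the deletion of $o(n)$ vertices. This range cannot be enlarged. The graph $H_j$ has fractional chromatic number at most $m/r=2+O(1/\sqrt{\log n})$, and more than $n/8$ of its vertices must be deleted.

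Finally, the construction of Section 3 is algorithmic. For undirected graphs, the following theorem replaces the number of vertices in the $O(\sqrt{\log|V|})$ ratio for odd cycle transversal that follows from [2] by the number of disjoint odd cycles. We use the customary model in which real arithmetic and Gaussian sampling are available.

**Theorem 4.3:** *Given a bidirected graph $G$ with positive integer vertex weights $w$, a randomized algorithm finds, in expected polynomial time, a balancing set whose expected weight is $O(\sqrt{\log(\nu(G)+2)})$ times the minimum. The algorithm need not know $\nu(G)$, and $G$ need not have a spanning ideal.*

(Proof) If $G$ is balanced, return the empty set. Otherwise the minimum weight $\omega$ is at least 1.

Minimizing $\sum_vw(v)\lambda_v$ over all representations with $\lambda_v\le3$ is a semidefinite program in $\lambda$ and the Gram matrix of the vectors $f_v$. Its value is at most $2\omega$. To see this, let $X$ be an optimal balancing set, take $\sigma$ from Lemma 2.1 for $G-X$, and extend $\sigma$ to $X$ by arbitrary signs. Then $f_v=\sigma(v)\in\mathbf R^1$ and $\lambda=2\chi_X$ satisfy (3.1).

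The program is bounded and strictly feasible, so a representation of cost at most $2\omega+1\le3\omega$ can be found in polynomial time. We apply the construction of Theorem 3.3 to it. Shortest unbalanced circles are found by shortest path computations in the double cover that records the parity of the number of odd arcs. The remaining steps use only $k$, distances and inner products, and the expected number of rounds is $O(\log(|V|+1))$. The bound on the expected weight follows from (3.9). □

## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman and K. Talwar: Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM Journal on Computing* **48** (2019) 1120-1145.

[2] A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev: $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In: *Proceedings of STOC 2005*, pp. 573-581.

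[3] K. Ando: Fractional degree-two polytopes and ideal polytopes of bidirected graphs. Institute of Socio-Economic Planning, University of Tsukuba (1995, revised 1996).

[4] S. Arora, S. Rao and U. Vazirani: Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM* **56** (2009), Article 5.

[5] C. Busch, R. LaFortune and S. Tirthapura: Sparse covers for planar graphs and graphs that exclude a fixed minor. *Algorithmica* **69** (2014) 658-684.

[6] A. Chang, A. Naor and K. Ren: Random zero sets with local growth guarantees. Preprint (2024).

[7] J. Conroy and A. Filtser: How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. In: *Proceedings of STOC 2025*.

[8] J. Edmonds and E. L. Johnson: Matching: a well-solved class of integer linear programs. In: *Combinatorial Structures and Their Applications* (Gordon and Breach, New York, 1970).

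[9] U. Feige, M. Hajiaghayi and J. R. Lee: Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing* **38** (2008) 629-657.

[10] S. Fiorini, G. Joret, S. Weltge and Y. Yuditsky: Integer programs with bounded subdeterminants and two nonzeros per row. *Journal of the ACM* **72** (2025).

[11] P. Frankl and Z. Füredi: Extremal problems concerning Kneser graphs. *Journal of Combinatorial Theory*, Ser. B **40** (1986) 270-284.

[12] N. Garg, V. V. Vazirani and M. Yannakakis: Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing* **25** (1996) 235-251.

[13] F. Harary: On the notion of balance of a signed graph. *Michigan Mathematical Journal* **2** (1953-1954) 143-146.

[14] E. L. Johnson and M. W. Padberg: Degree-two inequalities, clique facets, and biperfect graphs. *Annals of Discrete Mathematics* **16** (1982) 169-187.

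[15] D. J. Kleitman: Families of non-disjoint subsets. *Journal of Combinatorial Theory* **1** (1966) 153-155.

[16] J. R. Lee: On distance scales, embeddings, and efficient relaxations of the cut cone. In: *Proceedings of SODA 2005*, pp. 92-101.

[17] G. L. Nemhauser and L. E. Trotter Jr.: Vertex packings: structural properties and algorithms. *Mathematical Programming* **8** (1975) 232-248.

[18] B. Reed: Mangoes and blueberries. *Combinatorica* **19** (1999) 267-296.
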